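# Follow the Marginal Utility: A Short Proof That the Isotonic Mechanism Is Truthful

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism asks an author to rank her own submissions and replaces their review scores by the nearest scores consistent with that ranking. Su (2021, 2022) proved that an author with additive convex utility does best by ranking truthfully. We give a short, self-contained proof of this theorem. The gain from truthfulness is bounded below by a sum of three inner products with the vector of marginal utilities. Two are nonnegative because a nearest point cannot be improved by a small feasible step, and the remaining one is nonnegative by rearrangement. The proof uses no theorem on majorization and no formula or algorithm for isotonic regression. It covers all exchangeable noise and all convex utility functions, and it extends with little change to coarse rankings.

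## 1. Introduction

Review scores at large machine learning conferences are noisy, and an author with several submissions often knows which of them are the stronger ones. The Isotonic Mechanism of Su (2021, 2022) puts this knowledge to use. Suppose that $n$ papers have ground-truth scores $R=(R_1,\dots,R_n)$ and receive review scores $y=R+z$, where $z$ is noise. Before seeing $y$, the author reports a ranking $\pi$. The conference then adopts the solution $\widehat R^{\pi}$ to

$$
\min_{r}\ \|y-r\|^2\qquad\text{s.t.}\qquad r_{\pi(1)}\ge r_{\pi(2)}\ge\cdots\ge r_{\pi(n)}. \tag{1}
$$

The case for the mechanism rests on the following result.

**Theorem 1.1** (Su; full statement in Theorem 1 in Section 2). *If the noise is exchangeable and $U$ is convex, then the true ranking maximizes $\mathbb E\sum_i U(\widehat R^\pi_i)$.*

### 1.1. A first-order argument

Su's coupling of the noise reduces the theorem to comparing the utilities of two projections $a^+$ and $b^+$ onto the cone of nonincreasing vectors. Here $a$ corresponds to the true ranking and $b$ to the reported one. The inputs are easy to compare, since $a-b$ is the sorted ground truth minus a permutation of it. The difficulty is to carry the comparison through the projection, which is nonlinear.

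We avoid describing the projection at all. Let $g$ be the vector of marginal utilities at $b^+$. By convexity, the gain from truthfulness is at least $\langle g,a^+-b^+\rangle$, and we show that

$$
\langle g,b^+\rangle\ \le\ \langle g,b\rangle\ \le\ \langle g,a\rangle\ \le\ \langle g,a^+\rangle .
$$

The first step holds because $g$ has a tie wherever $b^+$ does. The other two hold because $g$ is nonincreasing.

### 1.2. Related work

The proof of Su (2021, 2022) goes through a majorization lemma: if the partial sums of $a$ dominate those of $b$, with equal totals, then the same holds for $a^+$ and $b^+$. Su (2022) derives it from four further lemmas, which involve a decomposition into elementary mass transports, the min-max formula for isotonic regression, and a case analysis of its constant blocks. The Hardy–Littlewood–Pólya inequality (Hardy et al. 1952) then turns majorization into a comparison of utilities. Later work also relies on majorization. Yan et al. (2023) and Wen et al. (2026) invoke the lemma to treat exponential families and best paper awards, respectively, and Guo et al. (2023) use majorization to treat overlapping authorship.

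The shortest earlier route we know obtains the lemma from a classical representation theorem. The partial sums of $x^+$ form the least concave majorant of the partial sums of $x$ (Barlow et al. 1972), and taking least concave majorants preserves order. Siburg (2026, Theorems 3.3(e) and 4.5(e)) argues in this way for copulas and the square function. This route still rests on two theorems, the representation and the Hardy–Littlewood–Pólya inequality, and we need neither. We use only three elementary steps that already occur inside their usual proofs: first-order optimality, the tangent-line inequality, and summation by parts.

These ingredients are not new. The coupling is Su's. The two outer inequalities in the chain above are classical properties of isotonic regression (Brunk 1965; Robertson et al. 1988, Chapter 1), closely tied to the duality theory of Barlow and Brunk (1972). Gui et al. (2024, Appendix B.1.2) use these properties together with convexity to compare a function with its own projection in the convex order. Our contribution is to chain them across two different inputs with a single vector $g$, which removes the majorization lemma from the proof. We are not aware of an earlier proof of truthfulness along these lines.

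### 1.3. Organization of the paper

Section 2 gives the assumptions and the theorem. Section 3 states three extensions, none of which is needed for the theorem. Section 4 contains the proofs, with the entire proof of the theorem in Section 4.1. Section 5 discusses the scope of the argument.

## 2. The Isotonic Mechanism

A ranking is a permutation $\pi$ of $\{1,\dots,n\}$, and we write $\pi\circ x=(x_{\pi(1)},\dots,x_{\pi(n)})$. Let

$$
C=\{x\in\mathbb R^n: x_1\ge\cdots\ge x_n\},\qquad S_\pi=\{x\in\mathbb R^n:\pi\circ x\in C\}.
$$

These are closed convex cones, and $\widehat R^\pi$ is the unique point of $S_\pi$ nearest to $y=R+z$.

**Assumption 1** (Information). The author knows a ranking $\pi^\star$ with $R\in S_{\pi^\star}$.

**Assumption 2** (Noise). The noise is exchangeable: $\pi\circ z$ has the same distribution as $z$ for every $\pi$.

**Assumption 3** (Utility). The author's overall utility from scores $r$ is $\mathcal U(r)=\sum_{i=1}^n U(r_i)$, where $U:\mathbb R\to\mathbb R$ is convex.

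*Remark 1.* These assumptions include those of Su (2022, Theorem 1), where the noise is i.i.d. and $U$ is also nondecreasing. Ties in $R$ are allowed, $U$ need not be differentiable, and the noise need not be centered. As the problem presupposes, the expected utility of each report is taken to be defined, though it may be infinite.

**Theorem 1** (Su 2021, 2022). *Under Assumptions 1–3, every ranking $\pi$ satisfies*

$$
\mathbb E\,\mathcal U(\widehat R^{\pi^\star})\ \ge\ \mathbb E\,\mathcal U(\widehat R^{\pi}).
$$

## 3. Extensions

The same argument recovers the principal refinements of Theorem 1 found in Su (2021, 2022).

**Strict truthfulness.** Under strict convexity, every false ranking is strictly worse, even if $R$ has ties.

**Proposition 1.** *In Theorem 1, suppose that $U$ is strictly convex, $R\notin S_\pi$, and both expectations are finite. Then the inequality is strict.*

**Nonadditive utility.** A vector $u$ *majorizes* $v$ if, for each $k$, the sum of the $k$ largest entries of $u$ is at least that of $v$, with equality at $k=n$. A function $F$ is *Schur-convex* if $F(u)\ge F(v)$ for all such pairs. In particular, such a function is symmetric.

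**Proposition 2.** *Theorem 1 remains true with $\mathcal U$ replaced by any Borel measurable Schur-convex function $F:\mathbb R^n\to\mathbb R$.*

**Coarse rankings.** Fix positive integers $n_1,\dots,n_p$ with sum $n$. A coarse ranking is an ordered partition $I=(I_1,\dots,I_p)$ of the papers into blocks of these sizes. Let $S_I$ be the cone defined by $x_i\ge x_j$ whenever $i$ lies in an earlier block than $j$, and let $\widehat R^I$ be the point of $S_I$ nearest to $y$.

**Proposition 3.** *Under Assumptions 2 and 3, if $R\in S_{I^\star}$, then $\mathbb E\,\mathcal U(\widehat R^{I^\star})\ge\mathbb E\,\mathcal U(\widehat R^{I})$ for every coarse ranking $I$ with the same block sizes.*

## 4. Proofs

### 4.1. Proof of Theorem 1

Write $x^+$ for the point of $C$ nearest to $x$. For any direction $v$,

$$
x^++tv\in C\ \text{ for all small } t>0\quad\Longrightarrow\quad\langle v,\,x^+-x\rangle\ge0, \tag{2}
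$$

because $0\le\|x^++tv-x\|^2-\|x^+-x\|^2=2t\langle v,x^+-x\rangle+t^2\|v\|^2$ for such $t$.

Label the papers so that $\pi^\star$ is the identity. Then $R\in C$ and $\widehat R^{\pi^\star}=y^+$. Put

$$
a=R+\pi\circ z,\qquad b=\pi\circ R+\pi\circ z=\pi\circ y .
$$

By exchangeability, $a$ is distributed as $y$, so $\mathcal U(a^+)$ is distributed as $\mathcal U(\widehat R^{\pi^\star})$. The isometry $x\mapsto\pi\circ x$ maps $S_\pi$ onto $C$, so $b^+=\pi\circ\widehat R^\pi$ and $\mathcal U(b^+)=\mathcal U(\widehat R^\pi)$. It therefore suffices to show that $\mathcal U(a^+)\ge\mathcal U(b^+)$ for every value of $z$.

Let $g_i=U'(b^+_i)$, where $U'$ is the right derivative of $U$. Since $U'$ is nondecreasing, $g\in C$. A convex function lies above its tangent lines, so

$$
\mathcal U(a^+)-\mathcal U(b^+)\ \ge\ \langle g,\,a^+-b^+\rangle
\ =\ \langle g,\,a^+-a\rangle+\langle g,\,a-b\rangle+\langle -g,\,b^+-b\rangle. \tag{3}
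$$

Each term on the right is nonnegative.

1. Since $a^+$ and $g$ are nonincreasing, $a^++tg\in C$ for all $t>0$. Apply (2).

2. The middle term is the rearrangement inequality. Summation by parts gives
$$
\langle g,\,a-b\rangle=\sum_{k=1}^{n-1}(g_k-g_{k+1})\sum_{i=1}^k\bigl(R_i-R_{\pi(i)}\bigr)\ \ge\ 0,
$$
as $R_1,\dots,R_k$ are the $k$ largest entries of $R$.

3. We have $b^+-tg\in C$ for all small $t>0$. Indeed, a strict inequality $b^+_i>b^+_{i+1}$ survives a small perturbation, and a tie $b^+_i=b^+_{i+1}$ is preserved because it forces $g_i=g_{i+1}$. Apply (2). ∎

### 4.2. Proof of Proposition 1

Keep the notation of Section 4.1. For strictly convex $U$, the inequality in (3) is strict unless $a^+=b^+$. The $n!$ cones $S_\rho$ cover $\mathbb R^n$, so by exchangeability the event $\{\pi\circ z\in C\}$ has probability at least $1/n!$. It suffices to show that $a^+\ne b^+$ on this event.

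On the event, $a\in C$ and hence $a^+=a$. Suppose that $b^+=a$ as well. Then $b^+-tR=(1-t)R+\pi\circ z\in C$ for $0<t\le1$, and (2) gives

$$
0\ \ge\ \langle R,\,b^+-b\rangle=\langle R,\,R-\pi\circ R\rangle=\tfrac12\|R-\pi\circ R\|^2 .
$$

Thus $\pi\circ R=R\in C$, contradicting $R\notin S_\pi$. ∎

### 4.3. Proof of Proposition 2

Fix $z$. Section 4.1 shows that $\mathcal U(a^+)\ge\mathcal U(b^+)$ for every convex $U$. The choices $U(x)=\pm x$ show that $a^+$ and $b^+$ have equal totals. The choice $U(x)=\max\{x-c,0\}$ with $c=a^+_k$ gives

$$
\sum_{i=1}^k(b_i^+-c)\ \le\ \mathcal U(b^+)\ \le\ \mathcal U(a^+)\ =\ \sum_{i=1}^k(a_i^+-c).
$$

Hence $a^+$ majorizes $b^+$, and $F(a^+)\ge F(b^+)=F(\widehat R^\pi)$. Since $a^+$ is distributed as $\widehat R^{\pi^\star}$, taking expectations proves the claim. ∎

### 4.4. Proof of Proposition 3

We correct the report one swap at a time, a device used for rankings by Su (2021) and Yan et al. (2023). Label the papers so that $R\in C$ and $I_1^\star,\dots,I_p^\star$ are consecutive intervals, in that order. If $I\ne I^\star$, there are indices $i>j$ with $i$ in an earlier block of $I$ than $j$. Let $\tau$ be the transposition of $i$ and $j$, and let $J$ be the coarse ranking obtained from $I$ by exchanging them.

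In this subsection, $x^+$ denotes the point of $S_I$ nearest to $x$, so (2) holds with $S_I$ in place of $C$. Put $a=\tau\circ R+z$ and $b=y$. Then $b^+=\widehat R^I$, while $a^+$ is distributed as $(\tau\circ y)^+=\tau\circ\widehat R^J$.

Define $g_k=U'(b_k^+)$, so that $g\in S_I$ and (3) holds. The first and third terms of (3) are nonnegative by the arguments of Section 4.1, applied to each inequality defining $S_I$. The middle term equals $(g_i-g_j)(R_j-R_i)\ge0$. Therefore $\mathbb E\,\mathcal U(\widehat R^J)\ge\mathbb E\,\mathcal U(\widehat R^I)$.

Each such swap strictly increases $\sum_{q=1}^p q\sum_{k\in I_q}k$. The process thus stops after finitely many swaps, and it can stop only at $I^\star$. ∎

## 5. Discussion

The proof shows what each part of the model contributes. Exchangeability lets the two reports face the same noise. Convexity supplies the tangent-line bound and orders the marginal utilities in the same way as the scores. Of the mechanism, we use only its symmetry under relabeling, first-order optimality, and the fact that each constraint compares two coordinates. This last property is what makes the directions $g$ and $-g$ feasible where they are needed.

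We have not revisited the complementary theorem of Su (2022), which says that a truthful partition must be based on pairwise comparisons. We also keep the additive noise model. When the law of the noise depends on the quality of the paper, as in Yan et al. (2023), the deterministic part of our argument remains available, but the coupling must be replaced.
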